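# The Price of Laziness in Model-based RL: A Tight Trade-off for Learning Latent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation model-based reinforcement learning (MBRL) needs during data collection when the state is hidden. The world is an arbitrary finite POMDP, with no observability assumption. The learner has an exploration distribution over hidden states and a simulator that saves and restores states without revealing them. Let $H$ be the horizon, and let $Q$ bound all size, coverage and accuracy parameters.

For every $\ell\le H$, we learn a POMDP that is accurate for all covered policies, using $Q^{O(H/\ell)}$ queries, $Q^{O(\ell+H/\ell)}$ time and no planner. In particular, the model can be learned in time $Q^{O(\sqrt H)}$. With an NP oracle, it can be learned in polynomial time.

Both results are optimal. The learning problem is NP-hard. Under the randomized Exponential Time Hypothesis, collecting sufficient data with $Q^\alpha$ queries in time $Q^\beta$ requires $\alpha\beta=\Omega(H)$. Under the same hypothesis, a single planning call takes time $Q^{\Omega(H)}$. The main tool is a lemma that replaces any adaptive policy exposing a model error by one action–observation string, replayed with random backtracking.

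## 1. Introduction

An MBRL method usually alternates between fitting a model and planning in it. The planned policy exposes errors of the model, and its data corrects them. Ross and Bagnell (2012) proved that this loop succeeds when an exploration distribution covers a good policy. Vemula et al. (2023) showed that the loop can be lazy: full planning can be replaced by policy improvement on the exploration distribution. Their analysis assumes an observed state, and they leave latent models as future work.

Hidden state creates two obstacles to laziness. The first is that the learner can tell two states apart only by running an experiment from them. The natural experiment is a policy. A suitable policy may be an exponentially large decision tree, and planning in a POMDP is PSPACE-complete (Papadimitriou and Tsitsiklis, 1987).

The second obstacle appears when the learner tries to avoid this search. It can identify a state by sampling many successors and identifying each of them, but the cost then multiplies at every level. One route takes exponential time and the other takes exponentially many samples.

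We show that learning is nevertheless easier than planning, and we find out by how much. Our starting point is a lemma that we call *Model Difference via Scripted Replay*. If any policy distinguishes two POMDPs, then so does a short script that a simulator can replay in polynomial time. Searching over scripts is a problem in NP. Limiting their length interpolates between the two routes above.

Our contributions are as follows:

- An algorithm that learns any POMDP without a planner, with $Q^{O(H/\ell)}$ queries in time $Q^{O(\ell+H/\ell)}$. With an NP oracle it runs in polynomial time (Theorem 5.1).
- A guarantee against every policy whose hidden-state distribution is covered by the exploration distribution (Corollary 5.2).
- A lower bound that matches the whole trade-off, up to constant factors in the exponents. It allows unlimited computation after the data is collected (Theorem 6.1).

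## 2. Related Work

**Learning POMDPs.** Polynomial sample complexity is known when observations reveal enough about the state (Liu et al., 2022). It is also known when states are shown in hindsight (Lee et al., 2023), and when repeated observations distinguish them (Guo et al., 2024). Golowich et al. (2022) give a quasipolynomial-time algorithm for observable POMDPs. For unrestricted POMDPs, Kearns et al. (1999) use a simulator to build trajectory trees of size exponential in $H$. Hidden Markov models, which have no actions, can be learned efficiently from conditional samples. Mahajan et al. (2023) showed this under a fidelity condition, and Liu and Moitra (2025) showed it in general. We know of no earlier $Q^{o(H)}$-time algorithm for unrestricted POMDPs in our access model.

**RL with resets and an exploration distribution.** Mhammedi et al. (2024) study resets to previously seen states. The closest work to ours is by Krishnamurthy et al. (2025), who combine such resets with an exploration distribution for sample-efficient policy search in Block MDPs. They build a small model on sampled states and cluster those states using test policies. We borrow this architecture, which goes back to automata learning (Angluin, 1981; 1987). Their algorithm searches over a policy class, and the cost of such a search is our subject. Li (2026) obtains a statistical $\exp(\Theta(\sqrt H))$ bound in a different setting by dividing the horizon into blocks, a device we also use.

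**Testing and hardness.** Larsen and Skou (1991) introduced tests that copy the state of a probabilistic process. Our replay is a backtracking walk in the spirit of Sinclair and Jerrum (1989). The lower bound uses small-space fingerprint verification, as in Condon (1993), and variable grouping, as in Pătraşcu and Williams (2010). The new step there is to show that chained verifiers hide information from a learner that can copy their states. Kane et al. (2022) prove a computational–statistical gap for a different problem, RL with linear value functions.

## 3. Preliminaries

The real world is a POMDP with levels $1,\dots,H+1$, $A$ actions and $O$ observations. Each level has at most $S$ hidden states, and the first and last levels have one each. Action $a$ in state $s$ produces an observation $o$ and a state $s'$ at the next level with probability $M^\star(o,s'\mid s,a)$. The kernel $M^\star$ is unknown and arbitrary.

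Policies may be randomized and may depend on the entire history. We write $P^\pi_M$ for the law of $(a_1,o_1,\dots,a_H,o_H)$ under policy $\pi$ and kernel $M$. The cost is a known function of this trajectory with values in $[0,1]$, and $J_M(\pi)$ is its expectation. Thus
$$|J_M(\pi)-J_{M'}(\pi)|\le \mathrm{TV}(P^\pi_M,P^\pi_{M'}).$$

The learner refers to saved states through *handles*, which are serial numbers that reveal nothing about the state. It starts with a handle to the initial state and can make two kinds of *queries*:

- $\mathsf{Step}(x,a)$ draws a fresh transition from the state of handle $x$. It returns the observation and a handle to the next state. The handle $x$ remains usable.
- $\mathsf{Sample}(h)$ returns a handle to a state drawn from the exploration distribution $\nu_h$, for $2\le h\le H$.

Let $d^\pi_h$ be the law of the hidden state at level $h$ under $\pi$. The coverage coefficient is
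$$\mathcal C(\pi)=\max_{2\le h\le H}\max_s \frac{d^\pi_h(s)}{\nu_h(s)}.$$
For a set $X$ of handles, $\mathrm{esc}_X(\pi)$ is the probability that $\pi$ reaches, at some level $2\le h\le H$, a state held by no handle in $X$.

Given a coverage bound $C$, an accuracy $\epsilon$ and a failure probability $\delta$, we fix an integer
$$Q\ge\max\{100,S,A,O,H,C,1/\epsilon,\log(1/\delta)\}.$$
Constants hidden in exponents are absolute.

### 3.1 Latent MBRL Framework

A *test* at level $h$ is a randomized procedure that takes a handle, makes queries, and returns $0$ or $1$. Its acceptance probability depends only on the hidden state of the handle. The states of our model will be handles, called *anchors*.

> **Algorithm 1: Meta algorithm for latent MBRL**
>
> **Input:** a set $X$ of handles at levels $2,\dots,H$.
> 1. Take $X$ and the initial handle as anchors. Start with empty sets of tests $\mathcal T_h$.
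> 2. Use **FitModel** to build a model $\hat M$ and to cluster anchors that the tests do not separate.
> 3. Use **FindTest** to look for a test that, according to $\hat M$, separates two anchors in one cluster.
> 4. If one is found, add it and its suffixes, and go to line 2.
> 5. Otherwise, choose one representative per cluster. Redirect each transition of $\hat M$ to the representative of its destination's cluster, and return this model $\bar M$ on the representatives.

### 3.2 Challenges in Latent MBRL

The choice of tests decides the cost of Algorithm 1. If tests are policies, line 3 is a planning problem. We call this **C1: search over policies**. A single action–observation string would be a much smaller object to search for. However, each string may have probability $O^{-H}$, so ordinary rollouts cannot measure it.

Alternatively, a test can take one step and report the cluster of the successor. Line 3 is then easy, but finding that cluster requires many runs of the tests at the next level. We call this **C2: recursive identification**.

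## 4. Model Difference via Scripted Replay

Set $\lambda=Q^{-12}$ and $\kappa=Q^{-23}$. A *script* from level $h$ to level $j>h$ is a sequence
$$\sigma=(a_t,o_t,\mu_t)_{t=h}^{j-1},$$
where each retry rate $\mu_t$ is a multiple of $1/H$ in $[1,Q^6]$. Together with a *terminal test* at level $j$, it defines the following test.

> **Algorithm 2: Replay$(x,t)$**
> 1. If $t=j$, return the result of the terminal test on $x$.
> 2. With probability $1/(1+\mu_t)$, return $0$.
> 3. With probability $\kappa$, return $1$.
> 4. Let $(o,y)=\mathsf{Step}(x,a_t)$. If $o=o_t$, call Replay$(y,t+1)$, and return $1$ if that call does.
> 5. Go to line 2.

Define
$$z(y)=\kappa+(1-\kappa)y,\qquad \Phi_\mu(y)=\frac{\mu z(y)}{1+\mu z(y)}.$$
For a kernel $M$ and a script $\sigma$, let $B_t$ be the matrix with entries $M(o_t,s'\mid s,a_t)$. For a vector $v$ with entries in $[0,1]$, consider the coordinatewise recursion
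$$U_j=v,\qquad U_t=\Phi_{\mu_t}(B_tU_{t+1}).\tag{1}$$

**Lemma 4.1 (Replay).** *Suppose the terminal test has acceptance probabilities $v$. Then Replay from level $h$ has acceptance probabilities $U_h$. In expectation, it makes at most $1/\kappa$ queries of its own and at most $1/\kappa$ calls to the terminal test.*

For a set $\Gamma$ of states at level $j$, write $U^{\sigma,\Gamma}_M$ for the vector $U_h$ obtained with $v=\lambda\mathbf 1_\Gamma$. The next lemma is our main tool. All proofs are in Appendix A.

**Lemma 4.2 (Model Difference via Scripted Replay).** *Let $M$ and $M'$ be kernels on the same state sets, with at most $2Q$ states per level. Fix states $s,s'$ at level $h$ and a partition of level $j>h$ into cells. The outcome of a run is $(a_h,o_h,\dots,a_{j-1},o_{j-1})$ together with the cell reached.*

*Suppose that, for some policy, the outcome from $s$ in $M$ and the outcome from $s'$ in $M'$ differ by more than $Q^{-3}$ in total variation. Then there are a script $\sigma$ from $h$ to $j$ and a cell $\Gamma$ such that*
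$$\big|U^{\sigma,\Gamma}_M(s)-U^{\sigma,\Gamma}_{M'}(s')\big|>Q^{-17}.$$

The script is one typical path of the distinguishing policy. Its retry rates compensate for the small probability of that path. The lemma addresses **C1**, because a script has polynomial size and (1) evaluates it efficiently.

The coin in line 3 of Algorithm 2 bounds the running time. It also prevents errors from compounding in (1), even though the retry rates are large.

**Lemma 4.3 (Stability).** *Let $W_j=v$ and $W_t=\Phi_{\mu_t}(y_t)$ for $h\le t<j$. Suppose that each $y_t$ has entries in $[0,1]$ and $\|y_t-B_tW_{t+1}\|_\infty\le\eta$. Then $\|W_h-U_h\|_\infty\le H\eta/\kappa$.*

## 5. LASER: Lazy State Separation via Replay

Fix a lookahead $\ell\in\{1,\dots,H\}$. The *checkpoints* are the levels $1,1+\ell,1+2\ell,\dots$ that are at most $H$, together with $H+1$. Let $h^+$ be the first checkpoint strictly after $h$. Scripts stop at the next checkpoint, so the cost of **C2** is paid only $\lceil H/\ell\rceil$ times. Set
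$$\Delta=Q^{-42},\qquad r=Q^{-69},\qquad N=Q^{142}.$$

The *row* of a handle at level $h$ is its vector of acceptance probabilities on $\mathcal T_h$. To *estimate* a row, we run each test $N$ times. Rows are compared in the sup norm, and empty rows are at distance zero.

> **Algorithm 3: FitModel**
>
> For $h=1,\dots,H$:
> 1. Estimate and store the rows of the anchors at level $h+1$.
> 2. For each anchor $x$ at level $h$ and each action $a$, call $\mathsf{Step}(x,a)$ $N$ times.
> 3. For each resulting successor $y$ in turn, estimate its row. If an anchor's stored row is within $2r$, let $\mathrm{anc}(y)$ be such an anchor. Otherwise make $y$ an anchor, store its estimate, and set $\mathrm{anc}(y)=y$.
> 4. Let $\hat M(\cdot\mid x,a)$ be the empirical law of the $N$ pairs $(o,\mathrm{anc}(y))$.
>
> At each level, link anchors whose stored rows are within $8r$. The *clusters* are the connected components. The initial handle forms its own cluster.

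Each cluster $\Gamma$ at a checkpoint has a terminal test. With probability $1-\lambda$ it returns $0$. Otherwise it estimates the row of its input, and accepts if the estimate is within $4r$ of the stored row of some anchor in $\Gamma$. The tests and stored rows that it uses are frozen when it is created.

> **Algorithm 4: FindTest**
> 1. Search for a level $h\le H$, anchors $x,x'$ in one cluster at that level, a script $\sigma$ from $h$ to $h^+$, and a cluster $\Gamma$ at $h^+$, such that the computed value of $|U^{\sigma,\Gamma}_{\hat M}(x)-U^{\sigma,\Gamma}_{\hat M}(x')|$ is at least $3\Delta/4$. To compute it, use (1) and round each argument of $\Phi$ down to a multiple of $r$.
> 2. If the search succeeds, then for each $h\le t<h^+$ add Replay$(\cdot,t)$ to $\mathcal T_t$, with the terminal test of $\Gamma$.

LASER is Algorithm 1 with these two subroutines. It halts with failure if it exceeds $Q^3$ rounds or has more than $2Q$ anchors at one level.

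**Theorem 5.1.** *Let $X$ contain at most $Q$ handles per level. With probability at least $1-e^{-Q}$, LASER returns a POMDP $\bar M$ with at most $S$ states per level such that, for every policy $\pi$,*
$$\mathrm{TV}(P^\pi_{\bar M},P^\pi_{M^\star})\le \frac1Q+\mathrm{esc}_X(\pi).$$
*In expectation it makes $Q^{O(H/\ell)}$ queries and runs in time $Q^{O(\ell+H/\ell)}$. With $\ell=H$ and an NP oracle, its expected running time is $Q^{O(1)}$.*

The choice $\ell=\lceil\sqrt H\rceil$ gives time $Q^{O(\sqrt H)}$ with no oracle. Drawing $X$ from the exploration distribution controls the escape term.

**Corollary 5.2.** *Each of the following can be achieved with probability at least $1-\delta$, within the query and time bounds of Theorem 5.1. The time to compute and execute a planner's policies is counted separately.*

*(a) With no planner, we can learn a model $\bar M$ such that $\mathrm{TV}(P^\pi_{\bar M},P^\pi_{M^\star})\le2\epsilon$ whenever $\mathcal C(\pi)\le C$. If all policies are covered in this way, one planning call in $\bar M$ gives a $4\epsilon$-optimal policy, for any cost function.*

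*(b) With at most $SH$ planning calls, we can find a policy $\hat\pi$ such that $J_{M^\star}(\hat\pi)\le J_{M^\star}(\pi^\star)+6\epsilon$ for every $\pi^\star$ with $\mathcal C(\pi^\star)\le C$.*

Part (b) uses single-policy coverage, as Ross and Bagnell (2012) and Vemula et al. (2023) do, but applied to the hidden state. Histories and beliefs need not be covered.

## 6. The Price of Laziness: A Matching Lower Bound

LASER avoids the planner, but it still searches over scripts. We now show that this search can be shortened only by paying in queries.

A *collector* is a randomized algorithm that makes queries and then stops. We call it *successful* if some function of its transcript and the cost function gives a $1/10$-optimal policy with probability at least $2/3$. This must hold on every POMDP whose parameters are at most $Q$ and whose policies all satisfy $\mathcal C(\pi)\le Q$. The function need not be efficiently computable, so planning after data collection is free. By Corollary 5.2(a) and Markov's inequality, LASER cut off at a constant multiple of its expected costs is a successful collector.

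We use the randomized Exponential Time Hypothesis (rETH) in the form given by the sparsification lemma of Impagliazzo et al. (2001). It states that, for some $c_0\in(0,1]$, no bounded-error algorithm decides 3-SAT with $n$ variables and $m$ clauses in time $O(2^{c_0(n+m)})$.

**Theorem 6.1.**

*(a) If a successful collector runs in time $Q^{O(1)}$, then $\mathrm{NP}=\mathrm{RP}$. This holds even for $A=O=2$.*

*(b) Assume rETH, and fix $H$ and $\alpha,\beta\ge1$. If a collector is successful at horizon $H$ with $O(Q^\alpha)$ queries and $O(Q^\beta)$ time, then*
$$\alpha\beta\ge c_0H/64.$$

*(c) Assume rETH, and fix $H$ and $\beta\ge1$. If the optimal cost of an explicitly given POMDP of horizon $H$ can be estimated within $1/10$ in time $O(Q^\beta)$, then $\beta\ge c_0H/36$.*

For $\sqrt H\le\ell\le H$, LASER has $\alpha=O(H/\ell)$ and $\beta=O(\ell)$. Since every query takes time, this covers the whole optimal trade-off. In particular, under rETH, the optimal time exponent is $\Theta(\sqrt H)$ for learning and $\Omega(H)$ for planning.

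In the hard instance, a single unknown bit passes through a chain of verifiers and is shown at the end. Each verifier checks a proposed solution of a formula against a hidden random challenge, and erases the bit if the check fails. The learner can copy a verifier's state and retry the same challenge. We prove that it must still either find a solution or make a number of queries exponential in the length of the chain.

## 7. Discussion

With hidden state, the planner can be removed from model learning, but search cannot. An NP oracle is sufficient for polynomial-time learning, and the problem is NP-hard. Without an oracle, the query and time exponents multiply to $\Theta(H)$ along the optimal curve.

The results have limits. They require save and restore access, which simulators often provide and physical systems do not. The bounds depend on the numbers of hidden states and observations. The constants in the exponents are large, so LASER is not a practical method as stated, and we report no experiments. Acting well still requires planning in the learned model.

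It would be interesting to find the corresponding trade-off for rich observations with function approximation. Another question is whether heuristic search over scripts is a useful way to find errors in learned world models.

## References

- D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 1981.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 1993.
- N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.
- J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang, Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. *ICLR*, 2024.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
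- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.
- K. Larsen, A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 1991.
- J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
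- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- S. Ross, J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- A. Vemula, Y. Song, A. Singh, J. A. Bagnell, S. Choudhury. The virtues of laziness in model-based RL: A unified objective and algorithms. *ICML*, 2023.

## Appendix A. Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Use backward induction on $t$. From state $s$, put $z=z((B_tU_{t+1})(s))$. One pass through lines 2–4 returns $0$ with probability $1/(1+\mu_t)$ and returns $1$ with probability $\mu_tz/(1+\mu_t)$. Otherwise the loop restarts independently. So the acceptance probability is $\mu_tz/(1+\mu_tz)$.

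A returned $1$ propagates to the top call. The whole run therefore ends no later than the first success of the coin in line 3, and this coin is tossed at most $1/\kappa$ times in expectation. Each query follows its own toss, and each call to the terminal test follows its own query. ∎

**Proof of Lemma 4.2.** By convexity of total variation, we may take the policy to be deterministic.

*Choosing a string.* Let $f=(a_t,o_t)_{t=h}^{j-1}$, and let $f_{<t}$ be its part before level $t$. Write $P(f)$ for the probability of the observations of $f$ when its actions are played from $s$ in $M$. Write $P(f,\Gamma)$ for the probability of also ending in $\Gamma$. Define $P'$ in the same way from $s'$ in $M'$, and let $\bar P=(P+P')/2$.

Draw $f$ by running the policy in one of the two models, chosen uniformly. A string consistent with the policy then has probability $\bar P(f)$. The variable
$$G(f)=\frac{\sum_\Gamma|P(f,\Gamma)-P'(f,\Gamma)|}{\bar P(f)}$$
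lies in $[0,2]$ and has mean greater than $2Q^{-3}$. Hence $G(f)\ge Q^{-3}$ with probability greater than $Q^{-3}/2$.

Let $\mu^\circ_t=\bar P(f_{<t})/\bar P(f_{<t+1})\ge1$. This is the inverse conditional probability of $o_t$, so $\mathbb E\,\mu_t^\circ\le O$.

For a state $u$ at level $t$, let $p_t(u)$ be the probability in $M$ of $o_t,\dots,o_{j-1}$ when $a_t,\dots,a_{j-1}$ are played from $u$. Define $p'_t(u)$ likewise in $M'$. Given $f_{<t}$, the rest of the string has conditional probability $1/\prod_{i\ge t}\mu_i^\circ$. Also, $p_t(u)$ sums to one over the continuations consistent with the policy. Therefore
$$\mathbb E\Big[p_t(u)\prod_{i\ge t}\mu^\circ_i\Big]\le1,$$
and the same holds for $p'_t(u)$. It follows that
$$R(f)=\sum_{t=h}^{j-1}\Big(\mu_t^\circ+\sum_u\big(p_t(u)+p_t'(u)\big)\prod_{i\ge t}\mu_i^\circ\Big)$$
has mean at most $H(O+4Q)\le5Q^2$. By Markov's inequality, $R(f)>Q^6/2$ with probability at most $10Q^{-4}<Q^{-3}/2$.

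We can thus fix $f$ with $G(f)\ge Q^{-3}$ and $R(f)\le Q^6/2$. There are at most $2Q$ cells, so some cell $\Gamma$ satisfies
$$\frac{|P(f,\Gamma)-P'(f,\Gamma)|}{\bar P(f)}\ge \frac{Q^{-4}}2 .$$
Round each $\mu_t^\circ$ up to a multiple $\mu_t$ of $1/H$. This increases each rate by a factor of at most $1+1/H$, and any product of rates by a factor of at most $3$. In particular $\sum_t\mu_t\le Q^6$, so we have a valid script $\sigma$.

*Linearizing the replay.* In $M$, let $Y_j=\lambda\mathbf 1_\Gamma$ and $Y_t=\mu_tB_tY_{t+1}$. Define $Y'$ likewise in $M'$. For one constant $\gamma\in[1,3]$, shared by both models,
$$Y_h(s)=\gamma\lambda \frac{P(f,\Gamma)}{\bar P(f)},\qquad Y'_h(s')=\gamma\lambda \frac{P'(f,\Gamma)}{\bar P(f)}.$$
Thus both are at most $6\lambda$, and
$$|Y_h(s)-Y'_h(s')|\ge\lambda Q^{-4}/2.\tag{2}$$
The bound on $R(f)$ gives $\|Y_t\|_\infty\le2\lambda Q^6$ for $t<j$.

Let $w_t$ be row $s$ of the matrix $(\mu_hB_h)\cdots(\mu_{t-1}B_{t-1})$. Its entries are nonnegative and sum to at most $3P(f_{<t})/\bar P(f_{<t})\le6$. Moreover $w_tY_t=Y_h(s)$.

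*Bounding the linearization error.* Since $\Phi_\mu(y)\le\mu\kappa+\mu y$, unrolling (1) gives
$$U_h(s)\le Y_h(s)+6\kappa\sum_t\mu_t\le Y_h(s)+6Q^{-17}.\tag{3}$$

For the other direction, let $\varphi(x)=x/(1+x)$. On $[0,\infty)$ this function is increasing, $1$-Lipschitz, and at least $x-x^2$. Also $\Phi_\mu(y)\ge\varphi(\mu y)$ for $y\in[0,1]$.

Let $E_j=0$ and $E_t=Y_t^2+\mu_tB_tE_{t+1}$, with the square taken coordinatewise. If $U_{t+1}\ge Y_{t+1}-E_{t+1}$, then
$$U_t\ge\varphi(\mu_tB_tU_{t+1})\ge\varphi(Y_t)-\mu_tB_tE_{t+1}\ge Y_t-E_t.$$
By induction,
$$Y_h(s)-U_h(s)\le\sum_{t=h}^{j-1}w_tY_t^2\le H\cdot2\lambda Q^6\cdot6\lambda\le12Q^{-17}.\tag{4}$$
Bounds (3) and (4) also hold in $M'$. With (2), they show that the two replay values differ by at least $Q^{-16}/2-18Q^{-17}>Q^{-17}$. ∎

**Proof of Lemma 4.3.** Say that two nonnegative vectors are *$\theta$-close* if each is at most $e^\theta$ times the other, coordinatewise. The vectors $W_j$ and $U_j$ are $0$-close.

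Suppose $W_{t+1}$ and $U_{t+1}$ are $\theta$-close. Since $B_t$ is nonnegative, so are $z(B_tW_{t+1})$ and $z(B_tU_{t+1})$. Since $z\ge\kappa$, the vectors $z(y_t)$ and $z(B_tW_{t+1})$ are $(\eta/\kappa)$-close. The map $z\mapsto\mu z/(1+\mu z)$ is increasing and does not enlarge ratios. So $W_t$ and $U_t$ are $(\theta+\eta/\kappa)$-close.

Hence $W_h$ and $U_h$ are $(H\eta/\kappa)$-close. Numbers in $[0,1]$ that are $\theta$-close differ by at most $\theta$. ∎

### A.2 Proofs for Section 5

Let $\mathcal E$ be the event that the following hold in all calls to FitModel:

- Every estimated row is within $r$ of the true row.
- For each anchor and action, the empirical law of the observation and hidden next state is within $r$ of the true law in total variation.

Conditionally on the past and on the hidden state of the handle used, each estimate comes from $N$ independent trials. Note that $Nr^2=Q^4$. Apply Hoeffding's inequality, with a union bound over the at most $2^{Q^2}$ sets of outcomes in the second item. Each row coordinate or empirical law then fails with probability at most $2^{Q^2+1}e^{-2Q^4}$. There are at most $Q^{152}$ of them, so $\Pr(\mathcal E)\ge1-e^{-Q}$.

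Assume $\mathcal E$ until the cost analysis. Let $d(s,s')$ be the distance between the true rows of two hidden states at one level. It can only increase as tests are added. We identify a handle with its hidden state when evaluating such functions. Put $D=20Qr$. Four facts hold in every round.

**(F1)** Handles with the same hidden state have estimates within $2r$. So each new anchor has a hidden state that no existing anchor has. Each level therefore has at most $Q+S\le2Q$ anchors, and at most $S$ clusters.

**(F2)** Each sampled successor $y$ has $d(y,\mathrm{anc}(y))\le4r\le D$. Any anchor with the hidden state of $y$ has a stored row within $4r$ of that of $\mathrm{anc}(y)$, so these two anchors lie in one cluster.

**(F3)** Anchors in one cluster have $d\le D$. Indeed, they are joined by at most $2Q$ links, each of true length at most $10r$.

**(F4)** Let $y$ be a sampled successor at a checkpoint. The terminal test of $\Gamma$ accepts $y$ with probability within $r$ of $\lambda\mathbf 1_\Gamma(\mathrm{anc}(y))$. To see this, note that a fresh estimate of the row of $y$ is within $r$ of the truth with probability at least $1-r$. It is then within $4r$ of the stored row of $\mathrm{anc}(y)$. Hence it is more than $4r$ from every stored row in another cluster.

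By Lemma 4.3, the rounding in FindTest changes each value by at most $Hr/\kappa\le\Delta/8$. So a successful search finds a model gap of at least $\Delta/2$. An unsuccessful search certifies that every gap in its range is at most $\Delta$.

**Lemma A.1 (Progress).** *Whenever FindTest succeeds, some pair of hidden states has $d\le D$ before the new tests are added and $d>D$ afterwards.*

*Proof.* Let $h,x,x',\sigma,\Gamma$ be the objects found, and put $j=h^+$. For $h\le t<j$, let $W_t$ be the true acceptance probabilities of the new test at level $t$. Suppose the claim fails. Then every pair with $d\le D$ at such a level has $W_t$-values within $D$.

Restrict each $W_t$ to anchors, and put $W_j=\lambda\mathbf 1_\Gamma$ on anchors. By Lemma 4.1, each anchor $u$ at level $t$ satisfies $W_t(u)=\Phi_{\mu_t}(y_t(u))$. Here $y_t(u)$ is the true probability that a step with $a_t$ shows $o_t$ and the next test accepts.

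Replacing the true transition law by its empirical law changes $y_t(u)$ by at most $r$. Next, replace the acceptance probability of each sampled successor $y$ by $W_{t+1}(\mathrm{anc}(y))$. This changes the value by at most $D$, by (F2) and our supposition if $t+1<j$, and by (F4) if $t+1=j$. The result is $(\hat B_tW_{t+1})(u)$, where $\hat B_t$ is formed from $\hat M$.

Lemma 4.3 now gives
$$\|W_h-U^{\sigma,\Gamma}_{\hat M}\|_\infty\le H(D+r)/\kappa\le21Q^{-44}.$$
Therefore $|W_h(x)-W_h(x')|\ge\Delta/2-42Q^{-44}>D$. But $d(x,x')\le D$ by (F3), which contradicts the supposition. ∎

There are at most $H\binom S2$ pairs at levels $1,\dots,H$, and each crosses the threshold at most once. So LASER stops within $Q^3$ rounds, without failure.

Consider its last round. A *relabelling* of $\hat M$ is a model on the same anchors, obtained by replacing each $\mathrm{anc}(y)$ with any anchor in the same cluster.

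**Lemma A.2 (Certification).** *Every relabelling $M'$ of the final model satisfies $\mathrm{TV}(P^\pi_{\hat M},P^\pi_{M'})\le Q^{-2}$ for all $\pi$.*

*Proof.* Let $h\le H$ be a checkpoint, and let $x,x'$ lie in one cluster at level $h$. Fix a script $\sigma$ from $h$ to $h^+$ and a cluster $\Gamma$ at $h^+$. Let $U_t$ solve (1) in $\hat M$ with $v=\lambda\mathbf 1_\Gamma$.

Every nonempty suffix of $\sigma$ was in the range of the unsuccessful search. So $U_t$ varies by at most $\Delta$ within each cluster for $t<h^+$. The terminal vector is constant on clusters. Thus the vectors $U_t$ satisfy the hypothesis of Lemma 4.3 for $M'$, with $\eta=\Delta$. We obtain
$$|U^{\sigma,\Gamma}_{\hat M}(x)-U^{\sigma,\Gamma}_{M'}(x')|\le\Delta+H\Delta/\kappa\le2Q^{-18}<Q^{-17}.$$
This holds for all $\sigma$ and $\Gamma$. By Lemma 4.2, with clusters as cells, the outcomes from $x$ in $\hat M$ and from $x'$ in $M'$ are within $Q^{-3}$ under every policy.

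Fix a deterministic $\pi$, and couple its runs in the two models from one checkpoint to the next. Suppose their histories agree and their anchors lie in one cluster. Couple the next outcomes so that they agree except with probability $Q^{-3}$. Then draw each final anchor from its conditional law given the outcome. When the outcomes agree, the histories again agree and the anchors again lie in one cluster.

The total failure probability is at most $HQ^{-3}\le Q^{-2}$. Randomized policies follow by convexity. ∎

**Proof of Theorem 5.1.** *Accuracy.* The output $\bar M$ is a relabelling of $\hat M$ with its unreachable anchors removed. By (F1), it has at most $S$ states per level.

For the analysis, define another model $\tilde M$. It sends each sampled successor $y$ to an anchor with the same hidden state if there is one, and to $\mathrm{anc}(y)$ otherwise. By (F2), it is also a relabelling.

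Couple $\tilde M$ with $M^\star$ so that the current anchor holds the true hidden state. At each step, the empirical and true transitions can be made to agree except with probability $r$. The coupling then continues whenever some anchor holds the next hidden state, and in particular whenever a handle in $X$ does. So
$$\mathrm{TV}(P^\pi_{\tilde M},P^\pi_{M^\star})\le Hr+\mathrm{esc}_X(\pi).$$
Applying Lemma A.2 to both $\bar M$ and $\tilde M$ gives
$$\mathrm{TV}(P^\pi_{\bar M},P^\pi_{M^\star})\le2Q^{-2}+Hr+\mathrm{esc}_X(\pi)\le 1/Q+\mathrm{esc}_X(\pi).$$

*Cost.* The limits on rounds and anchors make this part independent of $\mathcal E$. Each level has at most $Q^3$ stored tests. By Lemma 4.1, a stored test at level $h$ makes $Q^{O(1)}$ queries of its own in expectation. Through its terminal test, it makes $Q^{O(1)}$ calls in expectation to stored tests at level $h^+$.

No tests are stored at level $H+1$, so this recursion has depth at most $\lceil H/\ell\rceil$. The bounds hold from every state. Each stored test therefore has expected cost $Q^{O(H/\ell)}$, in both queries and time. Over all rounds, FitModel makes $Q^{O(1)}$ direct queries and runs stored tests $Q^{O(1)}$ times.

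FindTest makes no queries. It ranges over $Q^{O(\ell)}$ candidates, each described by $O(\ell\log Q)$ bits. Because of the rounding, each candidate can be checked in time $Q^{O(1)}$. Exhaustive search thus takes time $Q^{O(\ell)}$. With an NP oracle, a candidate can be found bit by bit in polynomial time. ∎

**Proof of Corollary 5.2.** Let $X$ consist of $Q^6$ samples from each $\nu_h$. Except with probability $Q^2e^{-Q^2}$, it holds every state with $\nu_h(s)\ge Q^{-4}$. Every policy with $\mathcal C(\pi)\le C$ then satisfies
$$\mathrm{esc}_X(\pi)\le HSC\,Q^{-4}\le\epsilon.$$
Run LASER with $Q^9$ in place of $Q$. This proves the model guarantee in (a). Comparing costs in $\bar M$ and $M^\star$ gives the planning guarantee.

For (b), repeat the following $SH$ times. Learn a model from $X$ and compute an optimal policy $\pi_i$ in it. Run $\pi_i$ for $Q^6$ episodes, and add their handles at levels $2,\dots,H$ to $X$. There are always at most $Q^9$ handles per level. Finally, return the $\pi_i$ with the smallest empirical cost.

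Except with total probability $\delta$, the initial sampling succeeds and three further statements hold:

- Every run of LASER succeeds.
- Every empirical cost is within $\epsilon$ of its mean.
- Every iteration that starts with $\mathrm{esc}_X(\pi_i)>\epsilon$ adds a new hidden state to $X$.

At most $S(H-1)$ iterations can add a state, so some iteration has $\mathrm{esc}_X(\pi_i)\le\epsilon$. Its model predicts the costs of $\pi_i$ and of every covered $\pi^\star$ within $2\epsilon$. Hence $J_{M^\star}(\pi_i)\le J_{M^\star}(\pi^\star)+4\epsilon$. The final selection loses at most $2\epsilon$ more. ∎

### A.3 Proofs for Section 6

**The verifier.** Take a 3-CNF formula with $n$ variables and $m$ clauses. Add two slack bits for each clause, so that an assignment is a word $w\in\{0,1\}^{n'}$ with $n'=n+2m$. Define the affine functions
$$g_i(w)=(\text{number of true literals in clause }i)+(\text{sum of its two slack bits})-3.$$
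Call $w$ a *solution* if all the $g_i(w)$ vanish. A solution exists exactly when the formula is satisfiable.

Fix a prime $p>3$. A word $w$ *passes* the challenge $\zeta\in\mathbb F_p$ if
$$\sum_{i=1}^m\zeta^{i-1}g_i(w)=0\pmod p.\tag{5}$$
Solutions always pass. For any other word, (5) is a nonzero polynomial in $\zeta$, since $|g_i(w)|\le3$. So the word passes at most a fraction $\rho=m/p$ of the challenges.

**The POMDPs.** Fix integers $k\ge2$ and $L\ge1$ with $kL+1\le H$. Split the $n'$ bits into $k$ groups of size at most $\lceil n'/k\rceil$. An action assigns values to one group, so $A=2^{\lceil n'/k\rceil}$.

For $b\in\{0,1\}$, the POMDP $M_b$ carries a hidden bit, initially $b$, through $L$ blocks of $k$ steps. The first step of a block draws a uniform hidden challenge. As the actions spell out a word, the hidden state stores the bit, the challenge and the partial sum in (5). The last step keeps the bit if the word passes. Otherwise it replaces the bit by a fresh uniform one.

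Step $kL+1$ shows the bit. All other observations are $0$, and any later steps are idle. The cost is $1/4$ if the action at step $kL+1$ is a designated action "quit". Otherwise the cost equals the bit shown.

There are at most $2p^2$ states per level. We take each $\nu_h$ to be uniform, so $\mathcal C(\pi)\le2p^2$ for all $\pi$. Only the transition from level $1$ depends on $b$.

Say that a collector *plays a solution* if it completes a block with a solution, along a path of handles descending from the initial handle. A simulator can detect this by recording the actions.

**Lemma A.3 (Hiding).** *Consider a collector that makes at most $T$ queries, and stop it just before it first plays a solution. Its stopped transcripts in $M_0$ and $M_1$ differ by at most $T(4\rho)^L$ in total variation.*

*Proof.* Handles that descend from a $\mathsf{Sample}$ call behave independently of $b$. We treat them as part of the collector's internal randomness.

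The remaining handles form a tree. Call a handle a *node of depth $i$* if it lies at the end of block $i$. The root is the node of depth $0$. Every other node has a parent node, a word and a challenge. Several nodes may share a challenge, if the collector branched inside a block. Nodes that share a challenge have the same parent.

We generate the observations lazily. When the bit of a node of depth $L$ must be shown, we *open* that node. Opening a node works as follows:

- If it is already open, use its stored bit.
- If it is the root, read $b$.
- Otherwise, *check* its word against its challenge. If the word passes, open the parent and copy its bit. If it fails, draw a fresh uniform bit.

This produces the correct transcript law, and it reads $b$ only when the root is opened. So the total variation distance is at most the probability of opening the root.

Let $n_i$ be the expected number of opened nodes of depth $i$. For $i\ge1$, this is also the expected number of checks at depth $i$. Clearly $n_L\le T$. We claim that $n_{i-1}\le4\rho\,n_i$.

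When a node of depth $i-1$ is first opened, the cause is the first passing check of some challenge. Call a check *early* if at most $1/(2\rho)$ earlier checks used the same challenge.

The simulation accesses challenges only through checks. Given its history, each challenge is therefore uniform on the values consistent with its own earlier checks. No checked word is a solution. If a check is early and all earlier checks of its challenge failed, at least half of $\mathbb F_p$ remains consistent. The check then passes with conditional probability at most $2\rho$. So the expected number of early first passes at depth $i$ is at most $2\rho\,n_i$.

A challenge whose first pass is not early has received more than $1/(2\rho)$ checks. The number of such challenges is at most $2\rho$ times the number of checks at depth $i$. This contributes at most another $2\rho\,n_i$, which proves the claim. Hence $n_0\le T(4\rho)^L$. ∎

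**Lemma A.4 (Extraction).** *Suppose the formula is satisfiable. Let a successful collector make at most $T$ queries, where $T(4\rho)^L\le1/12$. Then it plays a solution in $M_0$ with probability at least $1/4$.*

*Proof.* A policy chooses its first $kL+1$ actions before seeing an informative observation. So it quits with the same probability $q$ in both POMDPs.

In $M_0$, repeating a solution and not quitting has cost $0$. The policy's excess cost there is at least $q/4$. In $M_1$, the bit shown has mean at least $1/2$ for every action sequence. The policy's excess cost there is at least $(1-q)/4$. These bounds sum to $1/4$, so no policy is $1/10$-optimal in both POMDPs.

The full transcripts of a successful collector must therefore differ by at least $1/3$ in total variation. Their distance is at most the distance between the stopped transcripts, plus the probability of being stopped in $M_0$. By Lemma A.3, that probability is at least $1/3-1/12=1/4$. ∎

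Under the query bound of Lemma A.4, a successful collector thus gives a one-sided-error algorithm for 3-SAT. Simulate it on $M_0$ a constant number of times, and accept if it plays a solution. Each query can be simulated in time polynomial in $n'$, $H$ and $\log p$.

**Proof of Theorem 6.1.** (a) Take $k=L=n'$ and $H=kL+1$, with a prime $p\in[8m,16m]$. Then $A=O=2$, $4\rho\le1/2$, and we may take $Q$ polynomial in $n'$. A polynomial-time collector has $T(4\rho)^L\le \mathrm{poly}(n')\,2^{-n'}$, which is below $1/12$ for large $n'$. Lemma A.4 puts 3-SAT in RP.

(b) Put $k=\lceil7\beta/c_0\rceil$ and $L=\lceil7\alpha\rceil$, and suppose that $kL+1\le H$. Choose a prime $p\in[A,2A]$ by a sieve. For large $n'$ we may take $Q=A^3$, and we have $4\rho\le A^{-1/2}$. Thus
$$T(4\rho)^L=O\big(A^{3\alpha-L/2}\big)\to0,$$
and Lemma A.4 applies. Since $n'\le2(n+m)$, the resulting algorithm decides 3-SAT in time
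$$O(A^{3\beta})\,\mathrm{poly}(n')\le 2^{6c_0(n+m)/7}\,\mathrm{poly}(n+m).$$
This contradicts rETH. Hence $H\le kL\le64\alpha\beta/c_0$.

(c) Put $L=1$ and $k=\lceil35\beta/c_0\rceil$, with $p$ and $Q$ as in (b), and suppose that $k+1\le H$. If the formula is satisfiable, the optimal cost of $M_0$ is $0$. Otherwise every action sequence that does not quit costs at least $(1-\rho)/2\ge1/4$, so the optimal cost is $1/4$. An estimate within $1/10$ therefore decides the formula.

Writing out $M_0$ and computing the estimate takes time
$$O(Q^{5\beta})\,\mathrm{poly}(n')\le2^{6c_0(n+m)/7}\,\mathrm{poly}(n+m),$$
which contradicts rETH. Hence $H\le k\le36\beta/c_0$. ∎
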